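\documentclass[11pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=82pt,right=82pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\run}{\mathcal{X}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\T}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Dispatching without Probes in the Parallel Server Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load balancers with many dispatchers spend connections on probing queue lengths. Goren, Vargaftik and Moses let servers relay information between dispatchers, and asked for a policy that uses information well whether it is scarce or plentiful. We show that the connections that deliver the jobs can carry almost all the information that is needed.

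We consider $N$ servers and $\Theta(N)$ dispatchers, with i.i.d.\ light-tailed arrivals and service capacities, at load $1-\epsilon$, where $\epsilon\to0$ and $N\ge1/\epsilon$. Our protocol, \emph{Bucket Brigade}, uses identifiers, shared randomness and knowledge of the system parameters, and it never probes. For geometric or Poisson service, its mean waiting time is $1+o(1)$ times that of the best centralized dispatcher with complete information. For bounded service, its mean waiting time is $O(\log\log\log(1/\epsilon))$.

The triple logarithm is optimal if, as with Poisson arrivals, a dispatcher has a constant probability of receiving no jobs in a round. The matching lower bound holds for every protocol that makes a constant number of random probes per dispatcher and round, with unlimited messages and memory. In the same setting, Tidal Water Filling waits $\Omega(\sqrt{\log(1/\epsilon)})$ rounds even with complete information. The results are asymptotic, and their constants are large.
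\end{abstract}

\section{Introduction}

A large service receives its jobs at many dispatchers. Each of them must forward its jobs at once, without consulting the others, to servers whose queues it cannot see. The usual remedy is to \emph{probe}: to open extra connections whose only purpose is to learn queue lengths. Much of the theory of load balancing concerns how many probes are needed and what to do with the answers.

Goren, Vargaftik and Moses~\cite{GVM20} treated this as a problem in distributed computing. For dispatchers that know all queue lengths they designed Tidal Water Filling (TWF), which avoids herding by randomization. For dispatchers that probe only a few random servers, they pointed out that a connection typically costs more than the data sent over it. They therefore let servers store what they hear and pass it on. Their simulations show that this helps, but they also note that TWF loses its advantage when information is sparse. They left open the design of a policy that makes the best use of information at every level of availability.

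If connections are the resource, the first case to understand is the one with no probes at all. Every job must be delivered, so its connection is free. Such connections are a poor communication medium, for two reasons. A dispatcher that happens to have no jobs can neither speak nor listen. Moreover, every conversation leaves a job behind, so a server that talks to many dispatchers acquires a long queue.

In this paper we determine what this medium can achieve. We consider $N$ servers and $\Theta(N)$ dispatchers, with i.i.d.\ arrivals and service capacities that have an exponential moment. The load is $1-\epsilon$, where $\epsilon$ is small and $N\ge1/\epsilon$. Nodes have identifiers and shared randomness, and know the system parameters. We give a protocol, \emph{Bucket Brigade} (BB), in which a dispatcher sends all the jobs of a round to one server and opens no other connection. Its mean queue length is, up to a small additive term, at most the reserve that keeps a server busy for $O(\log\log\log(1/\epsilon))$ rounds (Theorem~\ref{thm:upper}).

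For geometric service, which is the law simulated in~\cite{GVM20}, and for Poisson service, BB is therefore within a factor $1+o(1)$ of the best centralized dispatcher with complete information (Corollary~\ref{cor:ratio}). One protocol is thus asymptotically optimal at every level of information. For these laws, and for the mean waiting time in this regime, this answers the question of~\cite{GVM20}.

For bounded service, BB waits $O(\log\log\log(1/\epsilon))$ rounds on average. Suppose that a dispatcher has no jobs with constant probability. Then TWF waits $\Omega(\sqrt{\log(1/\epsilon)})$ rounds even with complete information, and the power-of-two-choices policy waits $\Omega(\log(1/\epsilon))$ (Proposition~\ref{prop:twf}). Under the same assumption we prove that the triple logarithm cannot be improved by any protocol, whatever it stores and sends, even with a constant or slowly growing number of random probes (Theorem~\ref{thm:lower}). \textbf{Under these assumptions, the optimal mean waiting time with sparse information is $\boldsymbol{\Theta(\log\log\log(1/\epsilon))}$, and it is attained without probing.}

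\subsection{Related Work}

The model, the use of servers as relays, and the question we address all come from~\cite{GVM20}. That paper proves that TWF solves a one-round optimization problem and is strongly stable, and it studies delay by simulation. Its approach was extended to heterogeneous servers, with complete information, in~\cite{GVM21}. The Local Shortest Queue policies~\cite{LSQ} keep outdated views at the dispatchers and are strongly stable. Zhou, Shroff and Wierman~\cite{LED} give conditions under which such policies are delay optimal as $\epsilon\to0$ with $N$ fixed. Our regime, $N\ge1/\epsilon$, is the complementary one.

For a single dispatcher, the tradeoff between messages and delay is studied in~\cite{GTZ,BBL,MX}. For parallel arrivals and unit service, Berenbrink et al.~\cite{leaky} show that two probes per job give a maximum queue of $O(\log(N/\epsilon))$. Los and Sauerwald~\cite{LS} obtain tight bounds on the imbalance of batched allocations without departures. We know of no earlier delay lower bound that allows servers to relay arbitrary data.

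The closest technical precedent is in gossip. Haeupler and Malkhi~\cite{HM} show that, with direct addressing, informing $n$ nodes takes $\Theta(\log\log n)$ rounds. Their algorithm repeatedly squares the size of clusters, and we borrow this growth pattern. In our setting, links appear only when jobs do, and their use is limited by the queues they create. The idea of spending more and more effort on the few requests that remain unserved is from Lenzen and Wattenhofer~\cite{LW}. Drawing conclusions from a missing message is a classical tool, studied for example in~\cite{silence}. We also use the two-choice rule~\cite{ABKU} and a quadratic drift argument in the style of~\cite{ES}.

\section{Model}

We use the model of~\cite{GVM20}. There are $M$ dispatchers and $N$ servers, and connections join only a dispatcher to a server. The queue of server $n$ at the start of round $t$ has length $Q_n(t)$, with $Q_n(0)=0$. A round has four phases.

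\begin{enumerate}
\item \textbf{Arrivals.} Dispatcher $m$ receives a batch of $a^{(m)}(t)$ jobs. The batch sizes are i.i.d.\ copies of a variable $a$ with mean $\lambda$.

\item \textbf{Dispatching.} Each dispatcher chooses a server for each of its jobs. A protocol is \emph{unsplittable} if a batch always goes to a single server. The dispatcher sends a message along with the jobs, and each of these servers replies. A reply may depend on all the messages that the server has just received. Server $n$ receives $g_n(t)$ jobs in total.

\item \textbf{Departures.} Server $n$ has capacity $s_n(t)$, which it observes.\footnote{If a server observes only the capacity it uses, it can draw the unused part from its conditional law. This does not change the distribution of the execution.} The capacities are i.i.d.\ copies of a nonnegative integer variable $s$ with mean $\mu$. We have $Q_n(t+1)=(Q_n(t)+g_n(t)-s_n(t))^+$, and the wasted capacity is $u_n(t)=(s_n(t)-Q_n(t)-g_n(t))^+$.

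\item \textbf{Probing.} Each dispatcher is connected to a uniformly random set of $d$ servers, and exchanges a message and a reply with each of them as in phase~2. The case $d=N$ gives complete information. When $d=0$, this phase is absent.
\end{enumerate}

Messages and memory are unlimited. Nodes have identifiers, know the round number and the system parameters, and have access to a shared random string. Given this string, they act deterministically. The string, the arrivals, the capacities and the probes are independent. As a benchmark we also consider \emph{centralized} policies, which assign all the jobs of a round knowing the arrivals and the entire past.

\T{Admissibility.} The load is $\rho=M\lambda/(N\mu)=1-\epsilon$. We assume that, for a constant $b\ge2$,
\begin{equation}\label{eq:assume}
1/b\le M/N\le b,\qquad \mu\ge 1/b,\qquad \E e^{a/b}\le b,\qquad \E e^{s/b}\le b .
\end{equation}
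Constants depend only on $b$ unless we say otherwise. The letters $C$ and $c$ denote positive constants that may change from line to line. Throughout, $\epsilon\le\epsilon_0$ for a sufficiently small constant $\epsilon_0$. The lower bounds for distributed protocols also assume
\begin{equation}\label{eq:empty}
\Prob(a=0)\ge 1/b .
\end{equation}
Both assumptions hold for Poisson arrivals, a fixed ratio $M/N$, and any fixed bounded, geometric or Poisson service law.

\T{Performance.} We measure a policy by its mean queue length
\[
W=\limsup_{t\to\infty}\frac1{tN}\sum_{t'<t}\sum_n\E Q_n(t') .
\]
By Little's law, the mean waiting time is $W/(\rho\mu)$ rounds. We write $\tau=\ln\ln\ln(1/\epsilon)$.

\section{Starvation}\label{sec:starve}

A stable system wastes only an $\epsilon$ fraction of its capacity. Its queues must therefore be long enough that a neglected server is almost always noticed before it runs dry. The next lemma makes this precise. It also shows that few jobs can go to crowded servers, which will limit how fast information spreads.

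\begin{lemma}\label{lem:typical}
Consider a distributed or centralized policy with $W<\infty$. Let $w=W+1$, $L=\lceil10w\rceil+1$ and $F\ge1$. There is a horizon $t_1$ with the following property. Choose a round $t_0<t_1$ and a server $n$ uniformly, independently of each other and of the execution. Then, for $0\le r<L$ and $1\le f\le F$,
\[
\E Q_n(t_0)\le w,\qquad \E u_n(t_0+r)\le2\epsilon\mu,\qquad
\E\big[g_n(t_0+r)\ind{g_n(t_0+r)\ge f}\big]\le Cw/f .
\]
\end{lemma}

\begin{proof}
Let $n$ be uniform. By the definition of $W$, there are arbitrarily large $t_2$ with $\E Q_n(t_2)\le w$. Take a large one and put $t_1=t_2-L$. The first bound then holds. The second follows from $\sum_{t<t_2}\E u_n(t)=\E Q_n(t_2)+\epsilon\mu t_2$.

For the third, let $\phi(x)=\int_0^x\min(y,f)\,dy$. This function is superadditive and has $\phi'(x)\le x$. Hence
\[
\phi(Q_n(t+1))\ge\phi(Q_n(t))+\phi(g_n(t))-s_n(t)\big(Q_n(t)+g_n(t)\big).
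\]
Also $\phi(x)\le fx$ for all $x$, and $\phi(x)\ge fx/2$ for $x\ge f$. Summing over $t<t_2$ gives
\[
\frac f2\sum_{t<t_2}\E\big[g_n(t)\ind{g_n(t)\ge f}\big]\le fw+\mu(w+\mu)t_2 ,
\]
which is at most $Cwt_1$ once $t_1\ge\max(F,L)$.
\end{proof}

In the setting of the lemma, say that $n$ \emph{starves} if $Q_n(t_0)\le10w$ and, in each of the $L$ rounds starting at $t_0$, it receives no job and has capacity at least~1. A starving server wastes at least one unit of capacity, so
\begin{equation}\label{eq:starve}
\Prob(n\text{ starves})\le2L\epsilon\mu .
\end{equation}
We will use this together with $\Prob(s\ge1)\ge\mu^2/\E s^2\ge c$ and the elementary inequality
\begin{equation}\label{eq:miss}
1-\pi\ge e^{-b\pi}\qquad\text{for }0\le\pi\le1-1/b .
\end{equation}

The triple logarithm has a simple informal explanation. If $h$ dispatchers know that a server needs jobs, all of them may have none, with probability $e^{-O(h)}$. By~\eqref{eq:starve}, about $\log(1/\epsilon)$ dispatchers must be alerted before the queue empties. They can be alerted only through servers at which dispatchers routinely meet. Such meetings create queues, so large ones must be rare, and the alerted set can only be raised to a constant power in each round. Reaching $\log(1/\epsilon)$ dispatchers then takes about $\tau$ rounds.

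\section{Bucket Brigade}

Time is divided into \emph{epochs} of $T=\Theta(\tau)$ rounds. Epoch $k$ consists of rounds $kT,\dots,(k+1)T-1$. Its first $T-R$ rounds form a \emph{balancing phase}, which keeps most queues close together. Its last $R$ rounds form a \emph{rescue phase}, which finds and feeds the servers that fell behind. The values of $R$ and $T$ are fixed below.

\subsection{The Balancing Phase}

Let $G_n(k)$ be the number of jobs that server $n$ receives in epoch $k$. Let $S_n(k)$ be its total capacity in the $T$ rounds that precede the rescue phase of epoch $k$. (For $k=0$, the server draws the $R$ missing capacities itself.) The server maintains a \emph{virtual queue}, with $V_n(0)=0$ and
\begin{equation}\label{eq:virtual}
V_n(k+1)=\big(V_n(k)+G_n(k)+\delta-S_n(k)\big)^+,\qquad \delta=\epsilon\mu T/2 .
\end{equation}
The term $\delta$ is fictitious work that uses half of the spare capacity. When the rescue phase begins, the server knows its \emph{demand}
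\[
D_n(k)=\big(S_n(k)-V_n(k)\big)^+ .
\]
If it receives this many jobs, its virtual queue wastes no capacity in the epoch.

At the start of the epoch, each dispatcher $m$ draws two \emph{candidates} $i_m$ and $i'_m$, independently and uniformly among the servers. In the balancing phase it sends its first nonempty batch to $i_m$ and its second to $i'_m$. Their replies contain their values of $V(k)$. It sends all later batches of the phase to the candidate with the smaller value, choosing $i_m$ in a tie.

\subsection{The Rescue Phase}

The rescue phase collects a receipt from every server whose demand is met. Receipts travel up a hierarchy of blocks. A missing receipt is treated as a request for jobs, and higher levels respond with more dispatchers. No one needs to report a failure, which matters because a dispatcher without jobs cannot report anything.

\T{Scales.} By~\eqref{eq:assume}, $\lambda\ge1/(2b^2)$ and $\E a^2\le2b^3$. Hence there are constants $\beta$ and $p_1>0$ with $\Prob(1\le a\le\beta)\ge p_1$. Call a batch \emph{small} if its size is in $[1,\beta]$, and put $p=(p_1/2)^4$. Fix an integer constant $x_1\ge2$ such that
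\begin{equation}\label{eq:x1}
x^{-x}+3x^{32}e^{-px/8}+x^{40}e^{-2\sqrt x}\le e^{-\sqrt x}\le x^{-165}\qquad\text{for all }x\ge x_1 .
\end{equation}
Let $x_{j+1}=x_j^5$, and let $J$ be the least index with $x_J\ge(5\ln(1/\epsilon))^2$. Then $J=\Theta(\tau)$. The number $X=x_J^{40}$ is at most $(5\ln(1/\epsilon))^{400}$. We assume from now on that $N\ge1/\epsilon$, so that $X^2\le N$.

\T{Accounts and blocks.} Let $N'$ be the least multiple of $X$ that is at least $2N$. There are $N'$ \emph{accounts}, two or three at each server. One account of server $n$ has demand $D_n(k)$, and its other accounts have demand~0. In each epoch, a fresh shared random permutation places the accounts in positions $1,\dots,N'$.

An \emph{interval} of length $y$ is a set of positions $\{iy+1,\dots,(i+1)y\}$. Its \emph{hub} is the account in its first position. For $1\le j\le J+1$, a \emph{$j$-block} is an interval of length $x_j^8$. Thus a $(j+1)$-block has length $x_j^{40}$ and consists of $x_j^{32}$ $j$-blocks.

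\T{Agents.} An \emph{agent} is a role played by one dispatcher. It follows a route of two or four \emph{steps} and visits one account in each step. The phase has stages $j=0,\dots,J$. In a step of stage $j$, an agent owns $\ell_j=\lceil2^{-j}J\rceil$ rounds of its dispatcher. If the batch of such a round is small, it is sent to the server of the visited account and credited to that account. The agent and the account then merge their sets of receipts. Every other batch of dispatcher $m$ in the rescue phase goes to $i_m$.

An account creates a \emph{receipt}, labelled by its position, as soon as its credit is at least its demand. Each account and each agent keeps its own set of receipts. Credits and receipts are erased at the end of the epoch.

\T{Schedule.} Agents work in \emph{teams} that share a route. All teams mentioned in the same instruction work in parallel.
\begin{itemize}
\item \emph{Stage 0.} For each position, a team of $x_1$ agents visits the account in that position and then the hub of its 1-block.
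\item \emph{Stage $j\ge1$, collection.} Write $x=x_j$. For $i=8,\dots,39$ in turn, and for each interval of length $x^i$, a team of $x$ agents visits its hub and then the hub of the enclosing interval of length $x^{i+1}$.
\item \emph{Stage $j\ge1$, repair.} The hub of each $(j+1)$-block lists, in increasing order, the positions of the block whose receipts it lacks. The block has $x^9$ teams of $x$ agents. The $i$th team visits the hub to read the list, visits the $i$th listed account for two steps, and returns to the hub. An agent that has not read the list, or finds no $i$th entry, visits the hub throughout.
\end{itemize}
At most $x_1N'\le zM$ agents are active in a step, where $z=\lceil3bx_1\rceil$. A step of stage $j$ is given $z$ slots of $\ell_j$ rounds. A fixed table assigns to each agent a dispatcher and a slot, so that different agents own disjoint sets of batches. The phase lasts $R=z(2\ell_0+68\sum_{j=1}^J\ell_j)$ rounds.

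Let $y_\alpha$ be the final credit of account $\alpha$, and let $Y_n(k)$ be the total credit of the accounts of server $n$. Some hubs receive many jobs, but there are few of them.

\begin{lemma}\label{lem:light}
There is a constant $C_0$ such that $R\le C_0J$ and, in every execution,
$\big(\frac1{N'}\sum_\alpha y_\alpha^4\big)^{1/4}\le C_0J$.
\end{lemma}

\begin{proof}
We bound this normalized 4-norm for the credits of a single step. In stage~0, an account receives at most $\beta x_1^9\ell_0$ jobs. In a collection step, only a fraction $x^{-8}$ of the accounts can be visited, each by at most $x^2$ agents, so the norm is at most $\beta\ell_j$. In a repair step, a block of $x^{40}$ accounts receives at most $\beta x^{10}\ell_j$ jobs in total, so the norm is again at most $\beta\ell_j$. Both claims now follow from the triangle inequality and $\sum_{j=0}^J\ell_j\le4J$.
\end{proof}

\begin{definition}[Bucket Brigade]
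Let $K=\lceil1152\,bC_0+4/p_1\rceil$. Bucket Brigade (BB) is the protocol that runs the balancing and rescue phases in epochs of $T=KJ$ rounds.
\end{definition}

BB is unsplittable and uses no probes. Let $\F_k$ be generated by the arrivals and random choices of the epochs before $k$, together with $S(0),\dots,S(k-1)$. The protocol never reads the real queues. Hence $V(k)$ is $\F_k$-measurable, and $S(k)$, the arrivals of epoch $k$ and its random choices are independent of $\F_k$ and of each other.

\begin{lemma}\label{lem:rescue}
There are constants $C_1$ and $\nu>0$ with the following property. If at most $\nu N$ servers have $V_n(k)\le C_1T$, then
\[
\frac1N\sum_n\Prob\big(Y_n(k)<D_n(k)\mid\F_k\big)\le6\epsilon^5 .
\]
\end{lemma}

\begin{proof}
We condition on $\F_k$ throughout. Call an agent of stage $j$ \emph{reliable} if it owns at least $p_1\ell_j/2$ small batches in each of its steps. The number of small batches in a step is at most $\ell_j$ and has mean at least $p_1\ell_j$. So each step qualifies with probability at least $p_1/2$, and agents are reliable independently with probability at least $p$. Call a team of $x$ agents reliable if at least $px/2$ of them are. By the Chernoff bound, this fails with probability at most $e^{-px/8}$. A reliable team carries receipts along its whole route. In a repair step of stage $j$, it delivers at least $v_j=pp_1x_j\ell_j/4$ jobs.

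\emph{Demands.} Let $D$ be the demand of a uniformly random account. By convexity, $\E e^{S_n(k)/(bT)}\le b$. Therefore
\[
\Prob(D>v_j)\le b\,e^{-v_j/(bT)}\le b\exp(-c\,2^{-j}x_j),\qquad
\Prob(D>0)\le\nu+be^{-C_1/b}.
\]
The first bound is at most $e^{-2\sqrt{x_j}}$ for all $j$ above some constant $j_0\ge1$. Choose $\nu$ and $C_1$ so that the second is at most $e^{-2\sqrt{x_{j_0}}}$. Then
\begin{equation}\label{eq:demand}
\Prob(D>0)\le e^{-2\sqrt{x_1}},\qquad \Prob(D>v_j)\le e^{-2\sqrt{x_j}}\quad\text{for }1\le j\le J .
\end{equation}

\emph{Sound blocks.} A 1-block is \emph{sound} if all its demands are 0 and all its stage-0 teams are reliable. A $(j+1)$-block is sound if
\begin{enumerate}
\item[(i)] at most $x_j$ of its $j$-blocks are unsound,
\item[(ii)] all its stage-$j$ teams are reliable, and
\item[(iii)] all its demands are at most $v_j$.
\end{enumerate}
We claim that after stage $j$, the hub of a sound $(j+1)$-block holds every receipt of the block. This is clear for $j=0$. For $j\ge1$, collection brings it all the receipts of its sound $j$-blocks, by induction and~(ii). By~(i), its list has at most $x_j^9$ entries, so each entry gets a team. By (ii) and~(iii), that team meets the demand in its second step, picks up the receipt in its third, and brings it back in its fourth.

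\emph{Independent demands.} Suppose first that the demands in the positions are independent copies of $D$. Disjoint blocks are then sound independently. Let $q_j$ be the probability that a $j$-block is unsound. By \eqref{eq:demand} and~\eqref{eq:x1},
\[
q_1\le x_1^8\big(e^{-px_1/8}+e^{-2\sqrt{x_1}}\big)\le x_1^{-33}.
\]
A $(j+1)$-block has at most $3x^{32}$ stage-$j$ teams, where $x=x_j$. So if $q_j\le x^{-33}$, then
\[
q_{j+1}\le(x^{32}q_j)^{x}+3x^{32}e^{-px/8}+x^{40}e^{-2\sqrt x}\le e^{-\sqrt x}\le x_{j+1}^{-33}.
\]
By induction, $q_{J+1}\le e^{-\sqrt{x_J}}\le\epsilon^5$.

\emph{True demands.} Fix a $(J+1)$-block. Fill its $X$ positions with accounts drawn with replacement, each with a fresh copy of its demand. This is the independent model. The accounts drawn are distinct with probability at least $1/2$, since $X^2\le N'$. Given that they are distinct, the demands have their true joint law. So the block is unsound with probability at most $2\epsilon^5$. Every unmet demand lies in an unsound $(J+1)$-block, and $N'\le3N$.
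\end{proof}

\subsection{The Mean Queue Length}

Lemma~\ref{lem:rescue} applies when most virtual queues are not too short. This is the case whenever their average is large compared with their \emph{spread},
\[
\spr(k)=\frac1{N^2T}\sum_{n,n'}|V_n(k)-V_{n'}(k)| .
\]
A bound on the expected spread would not suffice, because we can afford failure only in about an $\epsilon$ fraction of the epochs. In Appendix~\ref{app:spread} we prove the following concentration bound.

\begin{lemma}\label{lem:spread}
There is a constant $C_2$ such that $\E\big[((\spr(k)-C_2)^+)^2\big]\le C/N$ for all $k$.
\end{lemma}

Let $S^{(t)}$ be a sum of $t$ independent copies of $s$, and define
\[
\kappa_t=\min\big\{x\ge0:\ \E[((S^{(t)}-x)^+)^2]\le\epsilon\big\}.
\]
This is the reserve that lets a server work for $t$ rounds with negligible waste. In Appendix~\ref{app:mean} we combine Lemmas \ref{lem:rescue} and~\ref{lem:spread} to obtain our upper bound.

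\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume}, $\epsilon\le\epsilon_0$ and $N\ge1/\epsilon$. Then Bucket Brigade has
\[
W\le\kappa_{2T}+CT,\qquad\text{where }T\le C\ln\ln\ln(1/\epsilon).
\]
In particular, if $s\le b$, then $W\le C\ln\ln\ln(1/\epsilon)$.
\end{theorem}

\subsection{BB vs Water Filling}

We first compare BB with all centralized policies, which include centralized water filling. Let $W^*$ be the infimum of $W$ over them. A centralized policy can simulate any distributed protocol, with any $d$.

\begin{corollary}\label{cor:ratio}
Fix the service law, assume \eqref{eq:assume}, and let $\epsilon\to0$ with $N\ge1/\epsilon$. Write $\Lambda=\ln(1/\epsilon)$. Here constants may depend on the service law.
\begin{enumerate}
\item[(a)] If $s$ is geometric, with $\Prob(s\ge j)=q^j$ for $j\ge0$, then
\[
\frac{\Lambda}{\ln(1/q)}-C\le W^*\le W_{\mathrm{BB}}\le\frac{\Lambda}{\ln(1/q)}+C\tau\ln\Lambda .
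\]
\item[(b)] If $s$ is Poisson, then $W^*$ and $W_{\mathrm{BB}}$ are both $(1+o(1))\Lambda/\ln\Lambda$.
\end{enumerate}
In both cases $W_{\mathrm{BB}}/W^*\to1$.
\end{corollary}

\begin{proof}
For any policy, Lemma~\ref{lem:typical} and Jensen's inequality give $\E(s-w-\mu)^+\le2\epsilon\mu$. Hence $\Prob(s\ge w+\mu+1)\le2\epsilon\mu$. This yields both lower bounds, since a Poisson variable has $\Prob(s\ge j)=e^{-(1+o(1))j\ln j}$.

For $\theta>0$ we have $(y^+)^2\le2e^{\theta y}/\theta^2$, and so
\[
\kappa_{2T}\le\frac1\theta\Big(\Lambda+\ln\frac2{\theta^2}+2T\ln\E e^{\theta s}\Big)^+ .
\]
In case (a), take $qe^\theta=1-1/\Lambda$. Then $\theta=\ln(1/q)-O(1/\Lambda)$ and $\E e^{\theta s}\le\Lambda$. In case (b), take $e^\theta=\Lambda/(T\ln\Lambda)$. Then $\theta=(1-o(1))\ln\Lambda$ and $T\ln\E e^{\theta s}\le\mu\Lambda/\ln\Lambda$. Theorem~\ref{thm:upper} gives the upper bounds.
\end{proof}

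For bounded service, BB improves on the standard distributed policies by an unbounded factor. We consider JSQ($d$), which sends each job to the shortest of $d$ freshly sampled queues, and both versions of TWF from~\cite{GVM20}.

We need only one property of TWF. Dispatcher $m$ estimates the total arrivals by $\hat a=Ma^{(m)}$ and pours $\hat a$ units of water over the queues. If server $n$ gets $g_n^*$ units, then a given job of $m$ goes to $n$ with probability at most $g_n^*/(\hat a-1)$ in the splittable version, and at most $g_n^*/(\hat a-a^{(m)})$ in the unsplittable version \cite[Definitions 1 and~2]{GVM20}.

\begin{proposition}\label{prop:twf}
Assume \eqref{eq:assume}, \eqref{eq:empty} and $M\ge2$. With complete information, both versions of TWF have $W\ge c\sqrt{\ln(1/\epsilon)}-1$. For $d\ge1$, JSQ($d$) has $W\ge(c/d)\ln(1/\epsilon)-1$.
\end{proposition}

\begin{proof}
Assume $W<\infty$ and use the setting of Lemma~\ref{lem:typical}. Condition on the state at the start of a round, and let $\bar Q$ be its average queue length. Let $\pi_m$ be the probability that dispatcher $m$ sends a job to $n$. By~\eqref{eq:empty}, $\pi_m\le1-1/b$.

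Under TWF, the water level is at most $\bar Q+\hat a/N$. So each job goes to $n$ with probability at most $2\bar Q/M+2/N$, and $\sum_m\pi_m\le C(\bar Q+1)$. By~\eqref{eq:miss}, $n$ receives no job with probability at least $e^{-C(\bar Q+1)}$. Given this event, each batch has mean at most $b\lambda$. Hence $\bar Q$ grows by at most $2b\mu$ with conditional probability at least $1/2$.

With probability at least $0.8$, both $Q_n(t_0)$ and $\bar Q(t_0)$ are at most $10w$. Iterating the previous paragraph for $L$ rounds, $n$ starves with probability at least $e^{-Cw^2}$. Under JSQ($d$), we have $\sum_m\pi_m\le\mu d$, so $n$ starves with probability at least $e^{-Cdw}$. Both claims follow from~\eqref{eq:starve}.
\end{proof}

\section{A Lower Bound for Partial Information}

We now show that no use of messages and memory improves on the triple logarithm when probes are sparse. The bound holds for every $N$. It covers the time-stamped variant of TWF in~\cite{GVM20}, and it covers protocols that signal through queue lengths or through silence.

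\begin{theorem}\label{thm:lower}
Assume \eqref{eq:assume}, \eqref{eq:empty} and $\epsilon\le\epsilon_0$. Every protocol, splittable or not, with $d\ge0$ random probes per dispatcher and round has
\[
W\ge c\,\ln\frac{\ln\ln(1/\epsilon)}{\ln(d+2)}-1 .
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this determines the optimum.

\begin{corollary}\label{cor:tight}
Assume \eqref{eq:assume}, \eqref{eq:empty}, $s\le b$, $\epsilon\le\epsilon_0$ and $N\ge1/\epsilon$. For every $d$ with $0\le d\le\exp\big(\sqrt{\ln\ln(1/\epsilon)}\big)$, the optimal mean waiting time is $\Theta(\ln\ln\ln(1/\epsilon))$. This holds for both splittable and unsplittable dispatching.
\end{corollary}

The proof of Theorem~\ref{thm:lower} has two parts. We show that in a typical execution, few nodes can hear about a typical server within $L$ rounds. We then take away the jobs of the dispatchers that can.

Assume $W<\infty$, and take $w,L,t_0,n$ from Lemma~\ref{lem:typical}, with $F$ as specified below. In each round, the \emph{job graph} joins every dispatcher to the servers to which it sends jobs. The \emph{probe graph} joins it to the servers it probes. For each of the $L$ rounds starting at $t_0$, list the job graph three times and then the probe graph twice. This gives graphs $\Gamma_1,\dots,\Gamma_{5L}$. The \emph{cone} of a server $v$ starts as $\cone_0(v)=\{v\}$, and $\cone_i(v)$ consists of $\cone_{i-1}(v)$ and its neighbors in $\Gamma_i$.

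\begin{lemma}\label{lem:cone}
There is a number $I$ with $\ln I\le C^w\ln(d+2)$ such that $|\cone_{5L}(n)|\le I$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Fix one of the graphs and a threshold $1\le f\le F$. The expected total degree of its vertices of degree at least $f$ is at most $BN/f$, for an integer $B\le C(w+d^2)$ that does not depend on $F$. For servers in a job graph, this is Lemma~\ref{lem:typical}. In all other cases the degree has second moment at most $C(1+d^2)$.

Put $B'=100BL$, $I_0=1$, $f_i=B'I_{i-1}$ and $I_i=f_iI_{i-1}$. Then $B'I_i=(B')^{2^i}$. So $I=I_{5L}$ satisfies the stated bound, and we take $F=I$.

Call a vertex \emph{heavy} in $\Gamma_i$ if its degree is at least $f_i$. For $i=1,2,\dots$, discard each remaining server $v$ for which $\cone_{i-1}(v)$ contains a heavy vertex of $\Gamma_i$ or a neighbor of one. If $v$ survives step $i$, then $\cone_i(v)$ contains no heavy vertex of $\Gamma_i$. A vertex that is not heavy has, together with its neighbors, at most $f_i$ vertices. Two facts follow by induction on $i$:
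\begin{enumerate}
\item[(i)] every surviving $v$ has $|\cone_i(v)|\le I_i$;
\item[(ii)] every vertex lies in $\cone_i(v)$ for at most $I_i$ surviving servers $v$.
\end{enumerate}
The expected number of heavy vertices and their neighbors is at most $2BN/f_i$. By~(ii), step $i$ discards at most $2BNI_{i-1}/f_i=N/(50L)$ servers in expectation. All $5L$ steps therefore discard at most $N/10$ in expectation, and (i) applies to the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\run$ be an execution, and let all cones be those of $n$ in $\run$. We construct a second execution $\run'$, which agrees with $\run$ before round $t_0$. It has the same shared string, the same probes, and the same capacities at all servers except $n$. From round $t_0$ on, the capacities of $n$ are drawn afresh.

\emph{Arrivals in $\run'$.} Consider round $t_0+r$, with $0\le r<L$. For each dispatcher $m$, define a set $\mathcal B_m$ of forbidden batch sizes. If $m\in\cone_{5r}$, it contains all positive integers. Otherwise it contains the sizes for which $m$, in its current state in $\run$, would send a job to $n$. Let $\pi_m=\Prob(a\in\mathcal B_m)$. Since $0\notin\mathcal B_m$, we have $\pi_m\le1-1/b$.

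Let $a_m$ be the batch size in $\run$, and let $\tilde a_m$ be a fresh copy of $a$. In $\run'$, the batch size is $\tilde a_m$ if one of $a_m,\tilde a_m$ is 0 and the other is in $\mathcal B_m$. Otherwise it is $a_m$. The set $\mathcal B_m$ is determined by the past, and swapping two i.i.d.\ variables on a symmetric event preserves their law. So, given $t_0$ and $n$, the execution $\run'$ has the correct distribution, and \eqref{eq:starve} applies to it.

Say that the coupling \emph{succeeds} if, in all $L$ rounds, every forbidden batch of $\run$ is empty in $\run'$ and every other batch size is unchanged. Given $\run$, $t_0$ and $n$, these requirements are independent. Each holds with probability at least $1/b$ if $a_m\in\mathcal B_m$, with probability $1-\pi_m$ if $a_m=0$, and surely otherwise. By~\eqref{eq:miss}, the conditional probability of success is at least
\[
\exp\Big(-b\sum_{r,m}\big(\ind{a_m\in\mathcal B_m}+\pi_m\big)\Big).
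\]
The terms with $m\in\cone_{5r}$ contribute at most $2L|\cone_{5L}|$ to the sum. The other terms have a total $\Sigma$ with $\E\Sigma\le2\sum_r\E g_n(t_0+r)\le2L\mu$.

\emph{The effect of success.} We show by induction on $r$ that all nodes outside $\cone_{5r}$ start round $t_0+r$ in the same state in both executions, and that $n$ receives no job in that round of $\run'$.

Dispatchers in $\cone_{5r}$ have no jobs in $\run'$. Neither do those that send a job to $n$ in $\run$. All of these lie in $\cone_{5r+1}$. Every other dispatcher sends the same jobs and messages in both executions. In particular, $n$ receives no job in $\run'$. Servers outside $\cone_{5r+2}$ receive the same input and give the same replies, so dispatchers outside $\cone_{5r+3}$ remain in the same state. Capacities differ only at $n$, which is in the cone. In the probing phase, servers outside $\cone_{5r+4}$ receive the same messages, and dispatchers outside $\cone_{5r+5}$ receive the same replies. This completes the induction.

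\emph{Conclusion.} By Lemma~\ref{lem:cone} and Markov's inequality, with probability at least $0.7$ we have $|\cone_{5L}|\le I$, $Q_n(t_0)\le10w$ and $\Sigma\le20L\mu$. The fresh capacities of $n$ are independent of $\run$ and of success. Hence $n$ starves in $\run'$ with probability at least
\[
0.7\cdot\Prob(s\ge1)^L\cdot e^{-b(2LI+20L\mu)}\ge e^{-CLI}.
\]
By~\eqref{eq:starve}, $\ln(1/\epsilon)\le CLI$. So $\ln\ln(1/\epsilon)\le C^w\ln(d+2)$, which is the claim.
\end{proof}

\section{Discussion}

Once servers may relay information, probing buys little in the regime we have studied. For geometric and Poisson service, neither complete information nor centralization improves the leading term of the mean waiting time. For bounded service they can save at most $O(\log\log\log(1/\epsilon))$ rounds. If batches are empty with constant probability, sparse random probes can save at most a constant factor.

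BB is not a practical protocol. Its constants are very large, and we make no claim about systems of the sizes simulated in~\cite{GVM20}. We have also analyzed only the mean. The top hubs receive polylogarithmically many jobs at once, and the effect on tail latency deserves study.

Several questions remain. For bounded service, our bounds do not determine the optimal order when $d$ is as large as a power of $\log(1/\epsilon)$. The lower bound concerns random probes, and it does not cover extra connections that a dispatcher or a server may address as it likes. Finally, it would be interesting to know whether the triple logarithm can be attained without identifiers, shared randomness or knowledge of the load.

\appendix

\section{Concentration of the Spread}\label{app:spread}

We prove Lemma~\ref{lem:spread}. Lemma~\ref{lem:light} controls only the fourth moment of the rescue traffic, so we do not use an exponential potential. We use a family of potentials whose scale shrinks as the epoch of interest approaches.

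In this appendix, all amounts of work are measured in units of $T$ jobs. We fix an epoch $k$, condition on $\F_k$, drop the index $k$, and write $V'$ for $V(k+1)$. Let $a_m$ now be the total arrivals at dispatcher $m$ during the epoch. By \eqref{eq:assume} and convexity, $\E a_m^8\le C$ and $\E S_n^8\le C$. Let $A_n=G_n-Y_n$ be the work that $n$ receives as a candidate. Put
\[
\theta=\mu/96,\qquad \gamma=C_0/K .
\]
The choice of $K$ gives $12\gamma\le\theta$. By Lemma~\ref{lem:light}, $\frac1{N'}\sum_\alpha y_\alpha^4\le\gamma^4$.

\subsection{The potential}

For $\sigma\ge1$, let
\[
h_\sigma(x)=\min(|x|/\sigma,1),\qquad f_\sigma(x)=\int_0^{|x|}h_\sigma(y)^2\,dy .
\]
The function $f_\sigma$ is even and convex. It has $|f_\sigma'|=h_\sigma^2$, and $f_\sigma''\le2h_\sigma/\sigma$ almost everywhere. Since $h_\sigma$ is $(1/\sigma)$-Lipschitz, Taylor's formula gives
\[
f_\sigma(x+\xi)\le f_\sigma(x)+f_\sigma'(x)\xi+h_\sigma(x)\xi^2/\sigma+|\xi|^3/\sigma^2 .
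\]
The third term is at most $\theta h_\sigma(x)^2+\xi^4/(4\theta\sigma^2)$. Moreover, $\partial f_\sigma/\partial\sigma=-\frac23h_\sigma^3$ and $h_\sigma$ is nonincreasing in $\sigma$, so $f_\sigma\le f_{\sigma+\theta}+\theta h_\sigma^2$. Therefore
\begin{equation}\label{eq:taylor}
f_\sigma(x+\xi)\le f_{\sigma+\theta}(x)+f'_\sigma(x)\xi+2\theta h_\sigma(x)^2+C(1+\xi^4)/\sigma^2 .
\end{equation}

Define
\[
\Phi_\sigma(V)=\frac1{N^2}\sum_{n,n'}f_\sigma(V_n-V_{n'}),\qquad
H=\frac1{N^2}\sum_{n,n'}h_\sigma(V_n-V_{n'})^2 ,
\]
and $\psi_n=\frac1N\sum_{n'}f_\sigma'(V_n-V_{n'})$. Then $\psi_n$ is a nondecreasing function of $V_n$, and
\[
\sum_n\psi_n=0,\qquad \sum_n\psi_n^2\le\sum_n|\psi_n|\le NH .
\]
Let $\xi_n=A_n+Y_n-S_n$. By~\eqref{eq:virtual}, $|V'_n-V'_{n'}|\le|V_n-V_{n'}+\xi_n-\xi_{n'}|$. Averaging \eqref{eq:taylor} over all pairs, we obtain
\begin{equation}\label{eq:onestep}
\Phi_\sigma(V')\le\Phi_{\sigma+\theta}(V)+2\theta H+\frac2N\sum_n\psi_n\xi_n+\frac{C(1+\Xi)}{\sigma^2},
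\end{equation}
where
\[
\Xi=\frac1N\sum_n\big(\hat A_n^4+S_n^4\big),\qquad
\hat A_n=\sum_m a_m\big(\ind{i_m=n}+\ind{i'_m=n}\big)\ge A_n .
\]
Here we used $\frac1N\sum_nY_n^4\le C$.

We claim that
\begin{equation}\label{eq:xi}
\E\,\Xi\le C,\qquad \Var\Xi\le C/N .
\end{equation}
For the terms $S_n^4$, this follows from independence. The variable $\hat A_n$ is a sum of $M$ independent nonnegative terms whose first eight moments are at most $C/N$. Expanding the power gives $\E\hat A_n^8\le C$. For the variance we use the Efron--Stein inequality \cite[Section~3.1]{BLM}: if $Z$ is a function of independent variables and $Z_m$ does not depend on the $m$th one, then $\Var Z\le\sum_m\E(Z-Z_m)^2$. Take $Z=\sum_n\hat A_n^4$, and obtain $Z_m$ by deleting dispatcher $m$. Then $0\le Z-Z_m\le\hat A_{i_m}^4+\hat A_{i'_m}^4$. Each of $\hat A_{i_m}$ and $\hat A_{i'_m}$ is at most $2a_m$ plus a contribution from the other dispatchers, whose choices are independent of $i_m$ and $i'_m$. So $\E(Z-Z_m)^2\le C$, which proves~\eqref{eq:xi}.

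\subsection{The linear term}

We split $\frac2N\sum_n\psi_n\xi_n$ into three parts.

\T{Capacities.} The sum $\frac2N\sum_n\psi_nS_n$ has mean 0 and variance at most $CH/N$.

\T{Jobs sent to candidates.} The sum $\sum_n\psi_nA_n$ has one term for each dispatcher, and these terms are independent. The term of $m$ is at most $a_m(|\psi_{i_m}|+|\psi_{i'_m}|)$ in absolute value. Hence $\frac2N\sum_n\psi_nA_n$ has variance at most $CH/N$.

The numbers of jobs that $m$ sends to its first candidate, to its second candidate, and to the better candidate depend only on its arrivals. The first two kinds contribute 0 to the mean. The second nonempty batch takes at most $2/p_1$ rounds to arrive in expectation, and $T-R-2/p_1\ge T/2$. So the third kind has expected amount at least $\lambda/2$. Each unit of it contributes
\[
\E\min(\psi_i,\psi_{i'})=-\tfrac12\E|\psi_i-\psi_{i'}|
=-\tfrac12\E\big|f'_\sigma(V_i-V_n)-f'_\sigma(V_{i'}-V_n)\big| ,
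\]
where $i,i',n$ are independent uniform servers. The last equality holds because $f'_\sigma$ is monotone.

Given the unordered triple of values, $V_n$ is a median with probability at least $1/3$. In that case the last absolute value equals $h_\sigma(V_i-V_n)^2+h_\sigma(V_{i'}-V_n)^2$. Since $h_\sigma$ is subadditive, this is at least half of $h_\sigma^2$ evaluated at the range of the triple. The range is always at least $|V_i-V_{i'}|$, so $\E|\psi_i-\psi_{i'}|\ge H/6$. As $M\lambda/N\ge\mu/2$, the mean of $\frac2N\sum_n\psi_nA_n$ is at most $-\mu H/24=-4\theta H$.

\T{Jobs credited to accounts.} Let $\psi_\alpha$ be the value of $\psi$ at the server of account $\alpha$. Then $\sum_n\psi_nY_n\le\sum_\alpha\psi_\alpha^+y_\alpha$.

If an account of server $n$ has positive demand, then $V_n<S_n$. All virtual queues are nonnegative, so $\psi_n\le f'_\sigma(V_n)\le S_n^2/\sigma^2$. Since $2S_n^2y_\alpha\le S_n^4+y_\alpha^2$, these accounts contribute at most $C(1+\Xi)/\sigma^2$ to $\frac2N\sum_\alpha\psi^+_\alpha y_\alpha$.

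Let $\mathcal Z$ be the set of accounts with demand 0. It has at least $N'/2$ members. Condition further on $S$, on the arrivals, and on the positions of the accounts outside $\mathcal Z$. This determines the credit of every position, and the accounts of $\mathcal Z$ fill the remaining positions in uniformly random order. The average credit of those positions is at most $2\gamma$. So $\frac2N\sum_{\alpha\in\mathcal Z}\psi_\alpha^+y_\alpha$ has conditional mean at most $\frac2N\cdot3NH\cdot2\gamma\le\theta H$. By the variance formula for a linear statistic of a random permutation, its conditional variance is at most
\[
\frac4{N^2}\cdot\frac1{|\mathcal Z|-1}\sum_{\alpha\in\mathcal Z}\psi_\alpha^2\sum_{\alpha\in\mathcal Z}y_\alpha^2\le\frac{CH}N .
\]

\subsection{Summing over epochs}

Let $\Delta$ be the sum of the three centered parts found above. Substituting in~\eqref{eq:onestep} gives
\begin{equation}\label{eq:drift}
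\Phi_\sigma(V')\le\Phi_{\sigma+\theta}(V)-\theta H+\frac{C(1+\Xi)}{\sigma^2}+\Delta ,
\end{equation}
where $\E[\Delta\mid\F_k]=0$ and $\E[\Delta^2\mid\F_k]\le CH/N$.

Now fix $k$, and apply \eqref{eq:drift} to each epoch $l<k$ with $\sigma_l=1+\theta(k-1-l)$. The potentials telescope, and $V(0)=0$. Hence
\[
\Phi_1(V(k))+\theta\sum_{l<k}H_l\le C\sum_{l<k}\frac{1+\Xi_l}{\sigma_l^2}+\sum_{l<k}\Delta_l .
\]
The $\Xi_l$ are independent, and $\sum_l\sigma_l^{-2}\le C$. By~\eqref{eq:xi}, the first term on the right has mean at most $C$ and variance at most $C/N$. Taking expectations shows that $\sum_l\E H_l\le C$. The $\Delta_l$ are martingale differences, so $\E(\sum_l\Delta_l)^2\le C/N$. Finally, $|x|\le f_1(x)+1$, so $\spr(k)\le\Phi_1(V(k))+1$. This proves Lemma~\ref{lem:spread}. \qed

\section{Bounding the Mean Queue Length}\label{app:mean}

We prove Theorem~\ref{thm:upper}. We bound the virtual queues first, and then compare them with the real ones.

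\subsection{The virtual queues}

We again measure work in units of $T$ jobs, so that $\delta=\epsilon\mu/2$. A bar denotes an average over the servers. The capacity wasted by virtual queue $n$ in epoch $k$ is
\[
U_n=(S_n-V_n-G_n-\delta)^+\le S_n\ind{Y_n<D_n},
\]
and $\bar V'=\bar V+(\bar G+\delta-\bar S)+\bar U$. The term in parentheses is independent of $\F_k$. It has mean $-\delta$ and variance at most $C/N$. Put
\[
Z_k=\bar V(k)-(C_1+C_2/\nu+\mu).
\]
Call epoch $k$ \emph{good} if the hypothesis of Lemma~\ref{lem:rescue} holds, and \emph{bad} otherwise.

In a good epoch, Lemma~\ref{lem:rescue} and the Cauchy--Schwarz inequality give
\[
\E[\bar U^2\mid\F_k]\le\frac1N\sum_n\E\big[S_n^2\ind{Y_n<D_n}\mid\F_k\big]\le C\epsilon^{5/2}\le(\delta/2)^2 .
\]
So $Z_{k+1}$ has conditional mean at most $Z_k-\delta/2$ and conditional variance at most $C/N+\delta^2$. Every random variable $Z$ satisfies $\E(Z^+)^2\le((\E Z)^+)^2+\Var Z$. Therefore
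\[
\E[(Z_{k+1}^+)^2\mid\F_k]\le(Z_k^+-\delta/2)^2+C/N+\delta^2 .
\]

In a bad epoch, more than $\nu N$ servers have $V_n\le C_1$. Hence
\[
\spr(k)\ge\frac1N\sum_n|\bar V-V_n|\ge\nu(\bar V-C_1).
\]
We always have $\bar V'\le\bar V+\bar G+\delta$, and $\E\bar G+\delta\le\mu$. So in a bad epoch,
\[
Z_{k+1}^+\le(\spr(k)-C_2)^+/\nu+|\bar G-\E\bar G| .
\]
By Lemma~\ref{lem:spread}, $\E[(Z_{k+1}^+)^2\ind{\text{epoch $k$ is bad}}]\le C/N$.

Adding the two cases gives
\[
\E(Z_{k+1}^+)^2\le\E(Z_k^+)^2-\delta\,\E Z_k^++C(1/N+\delta^2).
\]
We sum over $k$ and use $Z_0^+=0$. The average of $\E Z_k^+$ over any initial range of epochs is at most $C(1/(N\delta)+\delta)$, which is at most $C$ because $N\ge1/\epsilon$. In the original units, the corresponding average of $\E\bar V(k)$ is at most $CT$.

\subsection{The real queues}

We return to counting jobs, so that $\delta=\epsilon\mu T/2$. Unrolling the queue recursion gives
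\[
Q_n(kT)=\max_{0\le t\le kT}\ \sum_{t'=t}^{kT-1}\big(g_n(t')-s_n(t')\big).
\]
Suppose that $t$ lies in epoch $i<k$. The arrivals in this sum are at most $\sum_{l=i}^{k-1}G_n(l)$, and the capacities are at least $\sum_{l=i+2}^{k-1}S_n(l)$. By~\eqref{eq:virtual},
\[
V_n(k)\ge\sum_{l=i}^{k-1}\big(G_n(l)+\delta-S_n(l)\big).
\]
So the sum is at most $V_n(k)+S_n(i)+S_n(i+1)-(k-i)\delta$. It follows that
\[
Q_n(kT)\le V_n(k)+\kappa_{2T}+\sum_{i<k}\big(S_n(i)+S_n(i+1)-\kappa_{2T}-(k-i)\delta\big)^+ .
\]
Each $S_n(i)+S_n(i+1)$ is distributed as $S^{(2T)}$, and $\sum_{j\ge1}(y-j\delta)^+\le(y^+)^2/(2\delta)$ for every $y$. By the definition of $\kappa_{2T}$, the last sum has mean at most $\epsilon/(2\delta)\le C$.

Finally, every round $t$ of epoch $k$ has $Q_n(t)\le Q_n(kT)+G_n(k)$, and $\E\bar G(k)\le\mu T$. Averaging over servers and rounds gives $W\le\kappa_{2T}+CT$. If $s\le b$, then $\kappa_{2T}\le2bT$. This proves Theorem~\ref{thm:upper}. \qed

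\end{document}
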